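# Uniform sparse polynomial approximation of parametric elliptic PDEs without parameter decay: local coefficients and the checkerboard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse polynomial methods for affine parametric diffusion equations are known to avoid the curse of dimensionality when the influence of the parameters decays. This paper studies the uniform error when the coefficient varies with equal strength on $N$ cells of a grid. For locally supported expansions that satisfy a local summability condition, and a nominal operator with Lipschitz estimates, we show that $N(\log N)^{C\log(1/\varepsilon)}$ terms give accuracy $\varepsilon$. A randomized algorithm computes them from nominal boundary value problems. We then consider the planar checkerboard with right hand side $x_1x_2$, for small $\varepsilon$ and $N\ge\varepsilon^{-C}$ a power of four. There the bound is optimal up to the constant in the exponent, so that no bound polynomial in $N$ and $1/\varepsilon$ exists. In the same range, every partial sum of the Taylor series needs $N^{c\log(1/\varepsilon)}$ terms, however its indices are selected.

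## 1 Introduction

We study the parametric boundary value problem

$$-\operatorname{div}(a\nabla u)=f\ \text{ in } D,\qquad u=0\ \text{ on }\partial D,\qquad a=a(y)=\bar a+\sum_j y_j\psi_j. \tag{1.1}$$

Here $D\subset\mathbb R^d$ is a bounded Lipschitz domain, $0<r\le\bar a\le R$, and $y$ ranges over a finite or countable product $U$ of intervals $[-1,1]$. We set $V=H^1_0(D)$ with $\|v\|_V=\|\nabla v\|_{L^2}$, and take $f\in V^*$. The task is to find a polynomial $p(y)=\sum_{\nu\in\Lambda}v_\nu y^\nu$, with $v_\nu\in V$ and $\#(\Lambda)$ small, such that

$$\sup_{y\in U}\|u(y)-p(y)\|_V\le\varepsilon. \tag{1.2}$$

A natural choice for $v_\nu$ is the Taylor coefficient $t_\nu=\partial^\nu u(0)/\nu!$. Suppose that (1.1) is uniformly elliptic and that $(\|\psi_j\|_{L^\infty})\in\ell^s$ for some $s<1$. Cohen, DeVore and Schwab [8] proved that the $n$ largest Taylor terms then give an error $O(n^{1-1/s})$. Chkifa, Cohen, DeVore and Schwab [6] reached this benchmark with an adaptive algorithm. Their sets $\Lambda$ are *monotone*: they contain $\mu$ whenever they contain some $\nu\ge\mu$. Bachmayr, Cohen and Migliorati [3] weakened the decay condition for locally supported $\psi_j$. A survey is given in [7].

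This theory says little when many parameters are equally important, as they are for a medium with short correlation length. Its constants may grow exponentially with the number of such parameters, see the discussion in [4]. The numerical test in §7 of [6] illustrates the restriction. It divides the unit square into 64 subsquares, and gives the $j$-th one the amplitude $0.9j^{-3}$ in order to fit the theory. With equal amplitudes, this test becomes the *checkerboard problem*

$$D=(0,1)^2,\qquad f=x_1x_2,\qquad a(y)=1+\gamma\sum_{j=1}^N y_j\chi_{Q_j},\qquad 0<\gamma<1, \tag{1.3}$$

where the $Q_j$ are the $N=4^L$ dyadic squares of side $2^{-L}$. The best uniform bound known to us for (1.3) keeps all terms of degree $m\sim\log(1/\varepsilon)$ or less, as in [2]. There are $\binom{N+m}{m}$ of them. The purpose of this paper is to determine how many terms are really needed.

Our upper bound holds in a more general setting. Fix $H>0$ and consider the cells $Q_i=H(i+[0,1)^d)$, $i\in\mathbb Z^d$. Let $N$ be the number of cells that meet $D$. For a cube $Q$, we write $tQ$ for its concentric dilate. We make two assumptions.

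- **LOC.** Each $j$ is assigned a cell $Q_{i(j)}$ that meets $D$, and $\psi_j$ vanishes outside $3Q_{i(j)}$. There are $\rho_j\ge1$, $0<\gamma<1$ and $1\le q,K<\infty$ such that
$$\sum_j\rho_j|\psi_j|\le\gamma\bar a,\qquad \sum_{j:\,i(j)=i}\rho_j^{-q}\le K\quad\text{for every } i.$$
- **REG.** For every cube $Q$ and every $v\in V$ with $\operatorname{div}(\bar a\nabla v)=0$ in $D\cap2Q$,
$$\|\nabla v\|^2_{L^\infty(D\cap Q)}\le C_0|Q|^{-1}\int_{D\cap2Q}|\nabla v|^2.$$

The weights in LOC are those of [3], but they are summed only within a cell. If each cell carries a bounded number of parameters, we may take $\rho_j=1$, and only uniform ellipticity remains. Wavelet expansions with coarsest scale $H$ and geometrically decaying levels are also covered.

Assumption REG concerns the nominal operator alone, so the $\psi_j$ may be discontinuous. It follows from Schauder theory if $\bar a$ is Hölder continuous and $D$ is of class $C^{1,\alpha}$. It follows by odd reflection if $\bar a$ is constant and $D$ is a cube. Thus (1.3) satisfies both assumptions, with constants independent of $N$.

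**Theorem 1.1** *Assume LOC and REG, and let $N\ge3$, $0<\varepsilon\le\frac12$ and $\|f\|_{V^*}\le1$. Then (1.2) holds for a polynomial whose index set $\Lambda$ is monotone and satisfies*

$$\#(\Lambda)\le N(\log N)^{C\log(1/\varepsilon)}, \tag{1.4}$$

*where $C$ depends only on $(d,r,R,\gamma,q,K,C_0)$. Algorithm 1 below finds such a polynomial with probability at least $1-e^{-N}$. The number of boundary value problems that it solves, all with coefficient $\bar a$, obeys the same bound.*

At fixed accuracy, the number of terms is therefore linear in $N$ up to a power of $\log N$, for any $\gamma<1$. The next result shows that the unusual form of (1.4) is the true one. For problem (1.3), let $n(N,\varepsilon)$ be the least number of terms of a polynomial that satisfies (1.2). Its degree, index set and coefficients are unrestricted.

**Theorem 1.2** *For the checkerboard problem (1.3), there are $c,C,\varepsilon_0>0$, depending only on $\gamma$, such that for $0<\varepsilon\le\varepsilon_0$ and $N=4^L\ge\varepsilon^{-C}$,*

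$$N(\log N)^{c\log(1/\varepsilon)}\le n(N,\varepsilon)\le N(\log N)^{C\log(1/\varepsilon)}.$$

Taking $\varepsilon=N^{-1/C}$ gives $n(N,\varepsilon)\ge N^{c'\log\log N}$. Hence $n(N,\varepsilon)$ is not bounded by any polynomial in $N$ and $1/\varepsilon$. The lower bound also applies to Legendre and Chebyshev bases, see Remark 5.3.

Finally, let $n_T(N,\varepsilon)$ be the least cardinality of a set $\Lambda$ for which the Taylor sum $\sum_{\nu\in\Lambda}t_\nu y^\nu$ satisfies (1.2).

**Theorem 1.3** *For the checkerboard problem (1.3), there are $c,C,\varepsilon_0>0$, depending only on $\gamma$, such that for $0<\varepsilon\le\varepsilon_0$ and $N=4^L\ge\varepsilon^{-C}$,*

$$N^{c\log(1/\varepsilon)}\le n_T(N,\varepsilon)\le N^{C\log(1/\varepsilon)}.$$

In the absence of decay, best $n$-term Taylor truncation is thus far from best $n$-term polynomial approximation. At a small fixed accuracy it loses an arbitrarily large power of $N$, and no adaptive choice of indices repairs this. These are statements about large $N$: we do not optimize constants, and we assume that nominal problems are solved exactly.

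The upper bound comes from keeping a few random terms of the Neumann series and giving them large weights. Sampling of Neumann series goes back to von Neumann and Ulam [9]. Sparsification by sampling is Maurey's method [14], and its combination with a union bound over the cube is due to Bruck and Smolensky [5]. To obtain a single factor $N$, we stratify the sample by spatial position. Locality has also been used numerically, in a different approximation format, in [10].

The lower bounds rest on a new test. We cut the square into about $\log(1/\varepsilon)$ slabs and fill each with random dominoes, at one of about $\log N$ scales. By quantitative homogenization [1], the solution responds to the orientation of the dominoes whatever their scales. By a parity argument, a monomial responds for at most one choice of scales.

The paper proceeds as follows. In §2 we write the solution as a sum over paths and bound their total weight. The algorithm and the proof of Theorem 1.1 are in §3. The domino coefficients are analyzed in §4. We prove Theorem 1.2 in §5 and Theorem 1.3 in §6.

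## 2 Path expansions

In this section and the next, we assume LOC, REG, $N\ge3$ and $\|f\|_{V^*}\le1$. Constants depend only on the quantities listed in Theorem 1.1. Norms without a subscript are those of $L^2(D)^d$ or of operators on this space, and $|i|$ is the maximum norm on $\mathbb Z^d$.

For $g\in L^2(D)^d$, define $Sg\in V$ by

$$\int_D\bar a\nabla Sg\cdot\nabla v=\int_Dg\cdot\nabla v,\qquad v\in V,$$

and let $P=\nabla S$. The operator $P$ is self-adjoint and $\|P\|\le1/r$. For a real or complex $\psi\in L^\infty(D)$, let $T_\psi v=-S(\psi\nabla v)$. In the energy norm of $\bar a$, this operator has norm at most $\|\psi/\bar a\|_{L^\infty}$. With $t_0=u(0)$, we have

$$u(y)=(I-T_{a(y)-\bar a})^{-1}t_0=\sum_{k\ge0}T_{a(y)-\bar a}^k\,t_0. \tag{2.1}$$

Collecting monomials in (2.1) gives the Taylor recursion used in [6].

We sort the parameters into the classes $J_l=\{j:2^{l-1}\le\rho_j<2^l\}$, $l\ge1$. By LOC, each cell carries at most $K_l:=K2^{lq}$ indices of $J_1\cup\dots\cup J_l$. Let $T_l(y)=\sum_{j\in J_l}y_jT_{\psi_j}$. A *type* is a tuple $\mathbf l=(l_1,\dots,l_k)$ of positive integers, with $k\ge1$. We set

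$$|\mathbf l|=l_1+\dots+l_k,\qquad u_{\mathbf l}(y)=T_{l_k}(y)\cdots T_{l_1}(y)t_0.$$

There are fewer than $2^m$ types with $|\mathbf l|\le m$.

**Lemma 2.1** *With $\lambda=\min\{2,\gamma^{-1/2}\}>1$, we have*

$$\sup_{y\in U}\Big\|u(y)-t_0-\sum_{|\mathbf l|\le m}u_{\mathbf l}(y)\Big\|_V\le C\lambda^{-m}.$$

**Proof:** For complex $\zeta$ with $|\zeta|<\lambda$,

$$\sum_l|\zeta|^l\sum_{j\in J_l}|\psi_j|\le\lambda\sum_j\rho_j|\psi_j|\le\sqrt\gamma\,\bar a.$$

Hence $\zeta\mapsto(I-\sum_l\zeta^lT_l(y))^{-1}t_0$ is holomorphic in this disc and bounded uniformly in $y$. Its value at $1$ is $u(y)$, and its $m$-th coefficient is $\sum_{|\mathbf l|=m}u_{\mathbf l}(y)$. The result follows from Cauchy's estimates. □

**Lemma 2.2** *For all $i,i'\in\mathbb Z^d$, we have $\|\chi_{3Q_i}P\chi_{3Q_{i'}}\|\le C_1(1+|i-i'|)^{-d}$.*

**Proof:** We may assume $t:=|i-i'|\ge6$. Let $B,B'$ be the cubes of side $tH/2$ concentric with $Q_i,Q_{i'}$. Then $2B$ and $2B'$ do not overlap. Applying REG on $B'$ gives $\|\chi_{3Q_{i'}}P\chi_{2B}\|\le Ct^{-d/2}$, and the adjoint operator obeys the same bound. If $g$ is supported in $3Q_{i'}$, we apply REG on $B$ to find

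$$\|\chi_{3Q_i}Pg\|\le Ct^{-d/2}\|\chi_{2B}Pg\|\le Ct^{-d}\|g\|.\qquad\square$$

Fix a type $\mathbf l$. A *path* is a tuple $w=(j_1,\dots,j_k)\in J_{l_1}\times\dots\times J_{l_k}$, and $j_k$ is its *end*. Writing

$$y^w=y_{j_1}\cdots y_{j_k},\qquad g_w=\psi_{j_k}P\psi_{j_{k-1}}\cdots P\psi_{j_1}\nabla t_0,$$

we have

$$u_{\mathbf l}(y)=(-1)^k\sum_wy^wSg_w. \tag{2.2}$$

Let $b_{jj'}=RC_1(1+|i(j)-i(j')|)^{-d}$. By Lemma 2.2,

$$\|g_w\|\le\mu_w:=b_{j_kj_{k-1}}\cdots b_{j_2j_1}\|\psi_{j_1}\nabla t_0\|.$$

We denote by $\mu_j$ the sum of $\mu_w$ over the paths with end $j$, and set $\mu(\mathbf l)=(\sum_j\mu_j^2)^{1/2}$.

**Lemma 2.3** *For every type, $\mu(\mathbf l)\le(C\log N)^{|\mathbf l|}$.*

**Proof:** The sum of $(1+|i-i'|)^{-d}$ over any $N$ lattice points $i'$ is at most $C\log N$. By Schur's test, the matrix $(b_{jj'})_{j\in J_l,\,j'\in J_{l'}}$ therefore has $\ell^2$ operator norm at most $C(K_lK_{l'})^{1/2}\log N$. The vector $(\mu_j)$ is obtained by applying $k-1$ such matrices to $(\|\psi_j\nabla t_0\|)_{j\in J_{l_1}}$, which has $\ell^2$ norm at most $R\|t_0\|_V\le R/r$. Finally, $K_{l_1}\cdots K_{l_k}\le C^{|\mathbf l|}$ and $k\le|\mathbf l|$. □

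## 3 A sampling algorithm

Given integers $m,n\ge1$, we replace each sum (2.2) by a stratified sample.

**ALGORITHM 1**

Compute $t_0$. For each type $\mathbf l=(l_1,\dots,l_k)$ with $|\mathbf l|\le m$, do the following:

- Compute the numbers $\mu_j$. For each $j$ with $\mu_j>0$, set $n_j=\lceil n\mu_j^2/\mu(\mathbf l)^2\rceil$.
- For each such $j$, draw $n_j$ paths with end $j$, choosing $w$ with probability $\mu_w/\mu_j$. All draws are independent.
- Compute $Sg_w$ for the drawn paths and, counting repetitions, set
$$p_{\mathbf l}(y)=(-1)^k\sum_j\frac{\mu_j}{n_j}\sum_{w\text{ drawn for }j}\frac{y^w}{\mu_w}Sg_w.$$

Return $p=t_0+\sum_{|\mathbf l|\le m}p_{\mathbf l}$.

Because $\mu_w$ has product form, a path can be drawn backwards from its end as a Markov chain. This uses only the vectors formed in the proof of Lemma 2.3. Each drawn path then requires at most $m$ nominal solves. We write $X=NK_m$, which bounds the number of parameters involved.

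**Lemma 3.1** *For each type with $|\mathbf l|\le m$, we have with probability at least $1-e^{-2mX}$*

$$\sup_{y\in U}\|u_{\mathbf l}(y)-p_{\mathbf l}(y)\|_V\le C\mu(\mathbf l)\sqrt{mK_mX/n}.$$

**Proof:** We may assume $s:=\mu(\mathbf l)/\sqrt n>0$. We allow a different parameter vector at each step of a path. For $\mathbf y=(y^1,\dots,y^k)$ with $y^b\in[-1,1]^{J_{l_b}}$, write $\mathbf y^w=y^1_{j_1}\cdots y^k_{j_k}$, and set

$$E_j(\mathbf y)=\frac{\mu_j}{n_j}\sum_{w\text{ drawn for }j}\frac{\mathbf y^wg_w}{\mu_w}-\sum_{w\text{ with end }j}\mathbf y^wg_w,\qquad Z_j=\|E_j(\mathbf y)\|.$$

First fix $\mathbf y$. Then $E_j$ is the deviation from its mean of a sum of $n_j$ independent vectors, each of norm at most $\mu_j/n_j$. Therefore $\mathbb EZ_j^2\le\mu_j^2/n_j\le s^2$. Changing one draw changes $Z_j$ by at most $2\mu_j/n_j$, so the bounded difference inequality [12] gives

$$\mathbb P(Z_j>s+t)\le e^{-t^2/(2s^2)},\qquad t>0.$$

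It follows that $\mathbb E\exp((Z_j-s)_+^2/(4s^2))\le2$, and hence

$$\mathbb E\exp(Z_j^2/(8s^2))\le2e^{1/4}\le e.$$

The $Z_j$ are independent, and there are at most $X$ of them. By Markov's inequality,

$$\sum_j\|E_j(\mathbf y)\|^2\le32mXs^2 \tag{3.1}$$

fails with probability at most $e^{X-4mX}$.

The left side of (3.1) is convex in each $y^b$. Its maximum is therefore attained at one of at most $2^{mX}$ vertices. Thus (3.1) holds for all $\mathbf y$ at once, except with probability $2^{mX}e^{X-4mX}\le e^{-2mX}$.

Each $E_j$ is supported in $3Q_{i(j)}$, and a point lies in at most $3^dK_m$ of these sets. Consequently

$$\Big\|S\sum_jE_j\Big\|_V^2\le r^{-2}3^dK_m\sum_j\|E_j\|^2.$$

We conclude by taking the $y^b$ to be restrictions of the same $y$. □

**Proof of Theorem 1.1:** Choose $m\le C\log(1/\varepsilon)$ so that the error in Lemma 2.1 is at most $\varepsilon/2$. The bound of Lemma 3.1 holds for all types with $|\mathbf l|\le m$, except with probability $2^me^{-2mX}\le e^{-N}$. In that event, Lemma 2.3 gives

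$$\sup_{y\in U}\|u(y)-p(y)\|_V\le\varepsilon/2+(C\log N)^m\sqrt{N/n}.$$

We take $n=\lceil4N(C\log N)^{2m}\varepsilon^{-2}\rceil$, which yields (1.2).

At most $2^m(n+X)$ paths are drawn. Each gives a monomial of degree at most $m$, which has at most $2^m$ monomial divisors. The smallest monotone set containing the indices of $p$ thus has at most $1+4^m(n+X)$ elements. The number of solves is at most $1+m2^m(n+X)$. Since $\log N\ge\log3>1$ and $\varepsilon\le\frac12$, both numbers satisfy (1.4) after enlarging $C$. □

**Remark 3.2** Bounds on complex polydiscs cannot by themselves imply Theorem 1.1. The function $\sum_k\gamma^k(N^{-1/2}y)^{\otimes k}$, with values in $\bigoplus_k(\mathbb C^N)^{\otimes k}$, is bounded independently of $N$ on each polydisc of radius less than $1/\gamma$, just as the solution of (1.3) is. On $\{-1,1\}^N$, each of its Walsh coefficients of order $k$ has squared norm at least $\gamma^{2k}k!/N^k$. If $N\ge k^2$, a polynomial with at most $\frac12\binom Nk$ terms therefore leaves an error of at least $\gamma^k/2$.

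## 4 Domino coefficients

From now on we consider (1.3), and constants depend only on $\gamma$.

Tile $\mathbb R^2$ by the horizontal dominoes $[2i_1,2i_1+2)\times[i_2,i_2+1)$. Let $\sigma(x)$ be the field that equals an independent uniform random sign on each domino. For $0<\tau\le\gamma$, set $a^h=1+\tau\sigma$. Exchanging the two coordinates gives the vertical version $a^v$.

These fields are uniformly elliptic, stationary under $2\mathbb Z^2$, and have finite range of dependence. We use the following consequence of the quantitative homogenization theorem for the Dirichlet problem [1, §1.4 and Chapter 2]. Let $\omega\in\{h,v\}$ and $0<\delta\le1$. For a unit vector $e$, define $w_e\in V$ and $F_e$ by

$$F_e=a^\omega(\cdot/\delta)(e+\nabla w_e)-A^\omega e,\qquad\operatorname{div}F_e=0\ \text{ in }D,$$

where $A^\omega$ is the homogenized matrix. Then there are $c,C>0$ such that

$$\mathbb E\big(\|w_e\|_{L^2(D)}+\|F_e\|_{H^{-1}(D)}\big)\le C\delta^c. \tag{4.1}$$

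The matrices $A^\omega$ can be compared through the classical weak contrast expansion [13].

**Lemma 4.1** *For small $\tau$, we have $A^h=\operatorname{diag}(\alpha,\beta)$ and $A^v=\operatorname{diag}(\beta,\alpha)$, where $0<\beta<\alpha\le1$ and*

$$3\le s_h:=\pi\sqrt{\beta/\alpha}<s_v:=\pi\sqrt{\alpha/\beta}.$$

**Proof:** The form of the matrices follows from reflection symmetry and from the exchange of coordinates. Let $\langle\cdot\rangle$ denote the expectation averaged over a period, and let $\Gamma$ be the orthogonal projection onto stationary potential fields of mean zero. The cell formula [11] reads

$$A^he=\langle a^h(e+g)\rangle,\qquad g=-\tau\Gamma(\sigma(e+g)).$$

It gives $e\cdot A^he=1-\tau^2\langle\sigma e\cdot\Gamma(\sigma e)\rangle+O(\tau^3)$.

The operator $\Gamma$ is the Fourier multiplier $\xi\otimes\xi/|\xi|^2$. The spectral measure of $\sigma$ is the probability measure with density proportional to $|\widehat{\chi_D}(2\xi_1,\xi_2)|^2$. Changing variables, we find

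$$\alpha=1-\tau^2I+O(\tau^3),\qquad\beta=1-\tau^2(1-I)+O(\tau^3),\qquad I=\int\frac{\xi_1^2}{\xi_1^2+4\xi_2^2}\,d\varrho(\xi),$$

where the probability measure $\varrho$ has density proportional to $|\widehat{\chi_D}|^2$. This density is symmetric in $\xi_1$ and $\xi_2$, so $0<I<\int\xi_1^2|\xi|^{-2}d\varrho=\frac12$. The claims follow for small $\tau$. □

We fix such a $\tau$. Let $M\ge8$ be a power of two, and assume throughout that

$$N\ge C_*^M, \tag{4.2}$$

where the constant $C_*\ge e$ will be enlarged finitely many times. We cut $D$ into the slabs $\Sigma_i=(i/M,(i+1)/M)\times(0,1)$, $0\le i\le M-1$. Those with $1\le i\le M-2$ are called *inner*. A dyadic square of side $2^{-b}$ is said to have *level* $b$.

A *scale pattern* is a tuple $\ell=(\ell_1,\dots,\ell_{M-2})$ of integers in $(L/2,L]$. Given $\ell$ and orientations $\omega\in\{h,v\}^{M-2}$, set $\ell_0=L$ and $\omega_0=h$. We define a random parameter $Y=Y^{\ell,\omega}\in U$ as follows.

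- For $0\le i\le M-2$, split each square of level $\ell_i-1$ in $\Sigma_i$ into two dominoes of orientation $\omega_i$. These squares tile $\Sigma_i$, by (4.2). All cells of a domino receive the same value $\pm\tau/\gamma$, with independent uniform signs for different dominoes.
- All cells of the last slab $\Sigma_{M-1}$ receive the value $0$.

For a function of $\omega$, we denote by $\Delta$ its mixed difference

$$\Delta F=\sum_\omega(-1)^{\#\{i\,:\,\omega_i=v\}}F(\omega).$$

Fix a nonzero smooth function $0\le\theta_0\le1$ supported in $[\frac14,\frac34]$, and let $\theta(x_1)=\theta_0(Mx_1-M+1)$. We observe the solution in the last slab through

$$G(v)=\int_D\theta(x_1)\sin(M\pi x_2)\,\partial_{x_1}v.$$

**Proposition 4.2** *There is $c_1\in(0,1)$ such that, if $C_*$ is large enough, every scale pattern $\ell$ satisfies*

$$\big|\Delta\,\mathbb E\,G(u(Y^{\ell,\omega}))\big|\ge c_1^M.$$

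**Proof:** Let $z\in V$ solve $-\operatorname{div}(a(Y)\nabla z)=G$, so that $G(u(Y))=\int fz$. Let $\bar z$ solve the same equation with the matrix $A$ that equals $A^{\omega_i}$ on $\Sigma_i$ for $i\le M-2$, and the identity on the last slab. We first compute $\bar z$, then bound $\Delta\int f\bar z$ from below, and finally compare $z$ with $\bar z$.

*Step 1.* We have $\bar z=\varphi(x_1)\sin(M\pi x_2)$, where

$$-(A_{11}\varphi')'+M^2\pi^2A_{22}\varphi=-\theta',\qquad\varphi(0)=\varphi(1)=0.$$

For $x\le x_*:=1-1/M$, put

$$s(x)=M\pi\int_0^x\sqrt{A_{22}/A_{11}},\qquad\Phi=s(x_*)=s_h+\sum_{i=1}^{M-2}s_{\omega_i}.$$

On $(0,x_*)$ the product $A_{11}A_{22}=\alpha\beta$ is constant, so $\sinh s(x)$ solves the homogeneous equation there. On $(x_*,1)$, so does $\sinh(M\pi(1-x))$. Their Wronskian, formed with the fluxes at $x_*$, is $M\pi W$, where

$$W=\sqrt{\alpha\beta}\,\sinh\pi\cosh\Phi+\cosh\pi\sinh\Phi=B_+e^{\Phi}-B_-e^{-\Phi}.$$

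Here $B_\pm=\frac12(\cosh\pi\pm\sqrt{\alpha\beta}\sinh\pi)$, and $0<B_-<B_+$. The Green function formula gives

$$\varphi=\varphi_0-\frac{c_0}{MW}\,\Xi,\qquad
\Xi(x)=\begin{cases}2\sinh s(x),&x\le x_*,\\[2pt] 2\sinh\Phi\,\dfrac{\sinh(M\pi(1-x))}{\sinh\pi},&x>x_*.\end{cases} \tag{4.3}$$

In this formula $c_0=\frac12\int_0^1\theta_0(t)\cosh(\pi(1-t))\,dt>0$, and $\varphi_0$ is the solution on $(x_*,1)$ with zero boundary values, extended by zero. In particular $\varphi_0$ does not depend on $\omega$.

Since $M$ is even, $\int_0^1x_2\sin(M\pi x_2)\,dx_2=-1/(M\pi)$. Expanding $1/W$ in a geometric series, we obtain

$$\Delta\int_Df\bar z=\frac{c_0}{\pi M^2B_+}\sum_{b\ge0}\Big(\frac{B_-}{B_+}\Big)^bI_{2b+1},\qquad I_t=\int_0^1x\,\Delta\big(\Xi(x)e^{-t\Phi}\big)\,dx. \tag{4.4}$$

*Step 2.* For $t\ge0$, set

$$d_t=e^{-ts_h}-e^{-ts_v}=\int_{s_h}^{s_v}te^{-ts}\,ds\ge0.$$

For $t'\ge t\ge1$, we have $d_{t'}\le(t'/t)e^{-3(t'-t)}d_t$. Hence $d_{t'}\le d_t$ and $d_{t+1}\le d_t/2$.

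Fix $t\ge1$ and write $\Theta_t=M^{-2}e^{-ts_h}d_t^{M-2}$. On $(0,1/M)$ the function $\Xi$ is independent of $\omega$ and at least $6Mx$. This interval therefore contributes at least $2\Theta_t$ to $I_t$.

Now let $x\in(i/M,(i+1)/M)$ with $i\ge1$. Denote by $\vartheta_b\in[0,1]$ the fraction of the inner slab $\Sigma_b$ that lies to the left of $x$. Up to a factor in $[0,1]$, the quantity $\Delta(\Xi(x)e^{-t\Phi})$ equals

$$e^{-(t-1)s_h}\prod_{b=1}^{M-2}d_{t-\vartheta_b}\;-\;e^{-(t+1)s_h}\prod_{b=1}^{M-2}d_{t+\vartheta_b}.$$

The first term is nonnegative. In the second, $\vartheta_b=1$ for $b<i$, so that term is at most $e^{-3}2^{1-i}M^2\Theta_t$. It follows that

$$I_t\ge\Theta_t\Big(2-e^{-3}\sum_{i\ge1}(i+1)2^{1-i}\Big)=(2-6e^{-3})\Theta_t\ge\Theta_t.$$

All terms in (4.4) are thus positive. Keeping the first one gives, for a suitable $c_1\in(0,1)$,

$$\Delta\int_Df\bar z\ge cM^{-4}d_1^{M-2}\ge2c_1^M. \tag{4.5}$$

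*Step 3.* We use the usual two-scale expansion in each slab $\Sigma_i$ with $i\le M-2$. Extend the dominoes of that slab to $D$, with new independent signs. Let $w_{i,b}$ and $F_{i,b}$, $b=1,2$, be the functions in (4.1) for this field and the two coordinate vectors. Its scale is $\delta=2^{-\ell_i}\le N^{-1/4}$.

For $0<\kappa<1$, choose cutoffs $\eta_i\in C_c^\infty(\Sigma_i)$ with values in $[0,1]$, equal to one at distance more than $\kappa$ from $\partial\Sigma_i$, and with $\|\eta_i\|_{W^{2,\infty}}\le C\kappa^{-2}$. Set

$$\zeta_{i,b}=\eta_i\partial_{x_b}\bar z,\qquad\tilde z=\bar z+\sum_{i,b}\zeta_{i,b}w_{i,b}.$$

By (4.3), the derivatives of $\bar z$ of order at most three are bounded by $CM^2$ in each of these slabs. Hence $\|\zeta_{i,b}\|_{W^{2,\infty}}\le CM^2\kappa^{-2}$.

The field $a\nabla\tilde z-A\nabla\bar z$ vanishes on the last slab. On $\Sigma_i$ it equals

$$(1-\eta_i)(a-A)\nabla\bar z+\sum_b\big(\zeta_{i,b}F_{i,b}+a\,w_{i,b}\nabla\zeta_{i,b}\big).$$

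Since $\operatorname{div}F_{i,b}=0$, every $v\in V$ satisfies

$$\Big|\int\zeta_{i,b}F_{i,b}\cdot\nabla v\Big|=\Big|\int F_{i,b}\cdot v\nabla\zeta_{i,b}\Big|\le C\|F_{i,b}\|_{H^{-1}}\|\zeta_{i,b}\|_{W^{2,\infty}}\|v\|_V.$$

The other terms are bounded in $L^2$. We have $\operatorname{div}(a\nabla z)=\operatorname{div}(A\nabla\bar z)$, so the energy estimate and (4.1) yield

$$\mathbb E\big(\|z-\tilde z\|_V+\|\tilde z-\bar z\|_{L^2}\big)\le CM^3\big(\kappa^{1/2}+\kappa^{-2}N^{-c}\big).$$

With $\kappa=N^{-2c/5}$, we obtain

$$\Big|\Delta\,\mathbb E\int_Df(z-\bar z)\Big|\le C2^MM^3N^{-c/5}.$$

By (4.2), this is at most $c_1^M$ when $C_*$ is large. Together with (4.5), this proves the proposition. □

## 5 A lower bound for sparse polynomials

We now turn Proposition 4.2 into a large family of linear tests. The scale patterns will account for the power of $\log N$ in Theorem 1.2, and the cells of the last slab for the factor $N$.

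Let $\mathcal J$ be the set of cells of $\Sigma_{M-1}$ that do not touch its boundary. For $j\in\mathcal J$, let $x^j$ be the center of $Q_j$, and put $g_j=\theta(x_1^j)\sin(M\pi x_2^j)$. Multiplying $g_j(x_1-x_1^j)$ by a cutoff, we obtain $\phi_j\in V$ supported in $2Q_j$, with $|\nabla\phi_j|\le C$ and $\nabla\phi_j=(g_j,0)$ on $Q_j$. The supports have bounded overlap, so every signed sum of distinct $\phi_j$ has $V$-norm at most $C$.

Let $\sigma=(\sigma_j)$ consist of independent uniform signs for $j\in\mathcal J$, independent of $Y$, and of zeros elsewhere. Put $\kappa=c_2^M$, where $c_2\in(0,1)$ is chosen below. For a scale pattern $\ell$, a set $J\subset\mathcal J$ and a map $p:U\to V$, define

$$\mathcal T_{\ell,J}(p)=\Delta\,\mathbb E\Big(p(Y^{\ell,\omega}+\kappa\sigma),\ \sum_{j\in J}\sigma_j\phi_j\Big)_V.$$

Then $\mathcal T_{\ell,J}=\sum_{j\in J}\mathcal T_{\ell,\{j\}}$, and

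$$|\mathcal T_{\ell,J}(p)|\le C2^M\sup_{y\in U}\|p(y)\|_V. \tag{5.1}$$

**Lemma 5.1** *There are $c_2,c_3\in(0,1)$ such that the following holds when $C_*$ is large enough. For every $\ell$ and every $J\subset\mathcal J$ with $\#(\mathcal J\setminus J)\le\kappa^2N$,*

$$|\mathcal T_{\ell,J}(u)|\ge c_3^M.$$

**Proof:** The perturbation $\kappa\sigma$ changes the coefficient by at most $\kappa$ in $L^\infty$. By the resolvent identity,

$$u(Y+\kappa\sigma)=u(Y)+\kappa\sum_j\sigma_j\partial_{y_j}u(Y)+O(\kappa^2)$$

in $V$, uniformly in $N$, $Y$ and $\sigma$. We differentiate the equation in $y_j$ and test with $\phi_j$. Since $a(Y)=1$ on the support of $\phi_j$, this gives

$$(\partial_{y_j}u(Y),\phi_j)_V=-\gamma g_j\int_{Q_j}\partial_{x_1}u(Y).$$

With $G_J(v)=\sum_{j\in J}g_j\int_{Q_j}\partial_{x_1}v$, averaging over $\sigma$ yields

$$\mathcal T_{\ell,J}(u)=-\gamma\kappa\,\Delta\,\mathbb E\,G_J(u(Y))+O(2^M\kappa^2).$$

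The weight in $G$ is bounded by one and has Lipschitz constant at most $CM$. The cells of the last slab outside $J$ have total area at most $4N^{-1/2}+\kappa^2$. Hence $\|G-G_J\|_{V^*}\le CMN^{-1/4}+\kappa$. By Proposition 4.2,

$$|\mathcal T_{\ell,J}(u)|\ge\kappa\big(\gamma c_1^M-C2^M(\kappa+MN^{-1/4})\big).$$

For small $c_2$ and large $C_*$, the right side is at least $\frac\gamma2(c_1c_2)^M$. □

We say that a pair $(\ell,j)$ *detects* a multi-index $\nu$ if $\mathcal T_{\ell,\{j\}}(vy^\nu)\ne0$ for some $v\in V$.

**Lemma 5.2** *Each $\nu$ is detected by at most one pair $(\ell,j)$. A detected $\nu$ has a nonzero entry in every inner slab.*

**Proof:** Call a union of cells *even* or *odd* according to the parity of the sum of the entries of $\nu$ over its cells. By independence, $\mathcal T_{\ell,\{j\}}(vy^\nu)$ is the product of $(v,\phi_j)_V$ and one factor for each slab.

The factor of the last slab vanishes unless $j$ is the only odd cell in $\mathcal J$. This determines $j$.

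The factor of an inner slab $\Sigma_i$ is a power of $\tau/\gamma$ multiplied by

$$\mathbf 1\{\text{all horizontal dominoes are even}\}-\mathbf 1\{\text{all vertical dominoes are even}\},$$

where the dominoes are those of $\Sigma_i$ for the level $\ell_i$. Suppose that this difference is nonzero. Then all dominoes of one orientation are even. Hence every square of level $\ell_i-1$ in $\Sigma_i$ is even, and so is every larger dyadic square in $\Sigma_i$. On the other hand, some square of level $\ell_i$ is odd, since otherwise both indicators would equal one. Thus $\ell_i$ is the smallest level at which $\Sigma_i$ contains an odd dyadic square. This determines $\ell_i$, and shows that $\nu$ does not vanish on $\Sigma_i$. □

**Proof of Theorem 1.2:** The upper bound is Theorem 1.1. For the lower bound, choose $c_4\in(0,1)$ so that $C(2c_4)^M\le c_3^M/2$ for all $M\ge1$, with $C$ as in (5.1). Let $M$ be the largest power of two with $\varepsilon\le c_4^M$. For small $\varepsilon$, we have $M\ge8$, and $M$ is comparable to $\log(1/\varepsilon)$. Condition (4.2) follows from $N\ge\varepsilon^{-C}$ with a large enough exponent.

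Let $p=\sum_{\nu\in\Lambda}v_\nu y^\nu$ satisfy (1.2). By (5.1) and Lemma 5.1,

$$|\mathcal T_{\ell,J}(p)|\ge c_3^M/2\qquad\text{whenever }\#(\mathcal J\setminus J)\le\kappa^2N. \tag{5.2}$$

Fix $\ell$, and let $J$ be the set of those $j\in\mathcal J$ for which $(\ell,j)$ detects no element of $\Lambda$. Then $\mathcal T_{\ell,J}(p)=0$, so $\#(\mathcal J\setminus J)>\kappa^2N$ by (5.2).

There are at least $(L/2)^{M-2}$ scale patterns, and by Lemma 5.2 different pairs detect different indices. Therefore

$$\#(\Lambda)\ge c_2^{2M}N(L/2)^{M-2}\ge N(\log N)^{M/2}.$$

The last inequality uses $M-2\ge3M/4$. It holds once $L$ exceeds a constant, which we ensure by decreasing $\varepsilon_0$. □

**Remark 5.3** The proof uses only that $y^\nu$ is a product of univariate functions, each of which is even or odd. The lower bound therefore holds for $n$-term sums of tensorized Legendre or Chebyshev polynomials with arbitrary coefficients. The upper bound holds for these bases too, because on a monotone index set they span the same space as the monomials.

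## 6 Truncated Taylor series

The tests of §5 respond only to monomials that involve every inner slab. The Taylor coefficients of such monomials are very small, so a partial sum must contain many of them.

**Lemma 6.1** *Assume (4.2) with $C_*$ large enough. If $\nu$ has a nonzero entry in every inner slab, then $\|t_\nu\|_V\le CN^{-M/16}$.*

**Proof:** Let $k=\sum_j\nu_j$. Let $E$ be the union of the cells with $\nu_j\ne0$, and let $m_y$ denote multiplication by $\sum_{\nu_j\ne0}y_j\chi_{Q_j}$. By (2.1), $t_\nu$ is the coefficient of $y^\nu$ in

$$(-\gamma)^kS\,m_y(\chi_EP\chi_E\,m_y)^{k-1}\nabla t_0. \tag{6.1}$$

Here $\|P\|\le1$. Cauchy's estimate on the torus $|y_j|=1$ gives $\|t_\nu\|_V\le C\gamma^k$. Since $M\le\log N$, this settles the case $k\ge N^{1/8}$.

Suppose now that $k<N^{1/8}$. Call a pair of cells *distant* if their lattice distance is at least $\sqrt N/(kM)$. Write $\chi_EP\chi_E=P_0+P_1$, where $P_1$ is the sum of the blocks $\chi_{Q_j}P\chi_{Q_{j'}}$ over the distant pairs of cells of $E$. There are at most $k$ cells in $E$. By Lemma 2.2 and Schur's test, when $C_*$ is large,

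$$\|P_1\|\le C_1k^3M^2/N\le N^{-1/2},\qquad\|P_0\|\le1+N^{-1/2}.$$

Every path that contributes to $y^\nu$ visits the $M/2-1$ slabs $\Sigma_1,\Sigma_3,\dots,\Sigma_{M-3}$. Cells in two different ones are at lattice distance at least $\sqrt N/M$, and the path has fewer than $k$ steps. Between two successive first visits to these slabs, it must therefore make a distant step. So it makes at least $M/2-2\ge M/4$ distant steps.

Expand (6.1) in $P_0$ and $P_1$. By the preceding count, we may discard the products with fewer than $M/4$ factors $P_1$ without changing the coefficient of $y^\nu$. On the torus, the remaining sum has norm at most

$$C\sum_{b\ge M/4}\binom{k-1}b\|P_1\|^b\|P_0\|^{k-1-b}\le CN^{-M/16}\big(\|P_0\|+N^{1/4}\|P_1\|\big)^{k-1}.$$

The last factor is at most $(1+2N^{-1/4})^k\le e^2$. Cauchy's estimate completes the proof. □

**Proof of Theorem 1.3:** By (2.1), the Taylor polynomial of total degree $m$ has error at most $C\gamma^m$. It has at most $(N+1)^m$ terms, which gives the upper bound.

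For the lower bound, choose $M$ as in the proof of Theorem 1.2. Suppose that $p=\sum_{\nu\in\Lambda}t_\nu y^\nu$ satisfies (1.2), and apply (5.2) with $J=\mathcal J$ and any $\ell$. By Lemma 5.2, only indices with a nonzero entry in every inner slab contribute. Using (5.1) and Lemma 6.1 for each of them, we find

$$c_3^M/2\le C2^MN^{-M/16}\,\#(\Lambda).$$

Hence $\#(\Lambda)\ge N^{M/32}$ once $N$ exceeds a constant, which holds for small $\varepsilon_0$. Since $M\ge c\log(1/\varepsilon)$, the theorem follows. □

**Remark 6.2** The same proof applies to damped sums $\sum_{\nu\in\Lambda}c_\nu t_\nu y^\nu$ with $|c_\nu|\le1$. Smooth summation of the Taylor series therefore does not remove the loss. Algorithm 1 avoids it by amplifying the terms that it keeps.
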